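# On the Price of Imbalance in Stable Triplet Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet learning uses a positive and a negative sample, whose sizes can be far apart. Let $m$ and $N$ be the smaller and the larger size. Chen et al. (2023) state that a $\gamma$-uniformly stable triplet algorithm whose loss is bounded in expectation has generalization gap $O(\gamma\log N+m^{-1/2})$. We show that this fails for imbalanced samples, even in logistic triplet metric learning, and we determine the true worst-case tail up to universal constants. It contains a term with no one-sample counterpart, which is polynomial in the inverse failure probability over a range of confidence levels. Consequently, for nonnegative losses the two hypotheses guarantee generalization if and only if $\gamma\to0$ and $\gamma^2N=o(m^2\log m)$. For signed losses the condition is $\gamma^2N=o(m)$. Finally, boundedness in expectation cannot be dropped from the guarantee for stochastic gradient descent (SGD). Without it, the worst-case gap in triplet metric learning with $n$ points per class is $\Theta(n^{-3/8})$.

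## Introduction

A triplet loss compares an anchor with a positive and a negative example. Such losses are a standard way to learn distances (Schroff, Kalenichenko, and Philbin 2015). Their empirical risk is an average over two separate samples, and one class is often much easier to collect than the other.

For a single sample of size $n$, the consequences of uniform stability are now known exactly. Write $p=\log(1/\delta)$. For a $\gamma$-uniformly stable algorithm with loss in $[0,M]$, the worst gap at confidence $1-\delta$ has order $\min\{M,\gamma p+M\sqrt{p/n}\}$ (Nguyen-Cung and Nguyen 2026a,b; Dewasurendra 2026). Lei, Ledent, and Kloft (2020) observed that upper bounds of this kind only need $M$ to bound the loss *in expectation over the training set*. This matters because the expectation can be far smaller than the range.

Chen et al. (2023, Theorem 1) carry the weaker hypothesis over to triplets. With $m=\min\{n_+,n_-\}$ and $N=\max\{n_+,n_-\}$, their bound has order

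$$\gamma p\log N+M\sqrt{p/m}.\tag{1}$$

The one-sample results suggest that the optimal bound is (1) without $\log N$. We prove this for balanced samples. In general, however, the optimal bound can exceed (1) by a polynomial factor. Many majority points, each with small influence, can jointly raise the loss to a high level on a small random set. The expected loss at every fixed triplet stays small, while the minority sample is too short to measure that set.

Our contributions are the following.

- *The sharp two-sample tail.* We determine the worst-case quantiles of the gap in terms of both sample sizes, both stability parameters, the mean bound, the range and the confidence. We also determine them for signed losses.
- *The imbalance threshold.* We give necessary and sufficient conditions for stability and boundedness in expectation to imply generalization. For nonnegative losses and $\gamma=m^{-1/2}$, the threshold is $N\asymp m^3\log m$.
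- *Consequences for metric learning.* The failure occurs for the logistic triplet loss of Chen et al. For SGD on that loss, we find the exact rate when boundedness in expectation is not assumed.

## Related Work

**Upper bounds from stability.** The bound of Bousquet and Elisseeff (2002) was sharpened by Feldman and Vondrák (2019) and by Bousquet, Klochkov, and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a) removed the last $\log n$ factor, and we use their moment inequality. We also borrow from Klochkov and Zhivotovskiy (2021) the step of separating the training-averaged loss from a centered remainder. Agarwal and Niyogi (2005) studied two-sample stability for bipartite ranking with bounded losses. The effect found here is invisible when the range is the only available bound on the loss.

**Lower bounds.** Liu and Lu (2020) treated constant confidence. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) obtained the full one-sample tail. Our example for the familiar term $\gamma p$ adapts Dewasurendra's maximum over rare thresholded features. For SGD, Koren et al. (2022) obtain large gaps with nonsmooth losses, and Zhang, Teng, and Zhang (2023) bound the excess risk from below for smooth losses. Our SGD example sets a rare large input against common small ones, as Hazan, Koren, and Levy (2014) do for logistic regression.

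**Concentration.** Our moment estimate rests on the rapid growth of neighborhoods of small sets in product spaces. This principle goes back to the blowing-up lemma (Ahlswede, Gács, and Körner 1976). We derive the form we need by the standard entropy method (Boucheron, Lugosi, and Massart 2013).

## Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal unless stated otherwise, and $\asymp$ means equality up to such constants. We write $\|\cdot\|_q$ for the $L_q$ norm. All functions are measurable. Supplementary Material A lists the notation.

### Triplet learning

The training set $S$ consists of independent points $z_1^+,\dots,z_{n_+}^+\sim P_+$ and $z_1^-,\dots,z_{n_-}^-\sim P_-$. We assume $m\ge2$. The class of size $m$ is the *minority* and the other is the *majority*, with ties broken arbitrarily. For a loss $\ell$, put

$$R(w)=\mathbb E\,\ell(w;z^+,\tilde z^+,z^-),\qquad R_S(w)=\frac{1}{n_+(n_+-1)n_-}\sum_{i\ne j}\sum_k\ell(w;z_i^+,z_j^+,z_k^-),$$

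where $(z^+,\tilde z^+,z^-)\sim P_+\times P_+\times P_-$. The generalization gap of an algorithm $A$ is $\Delta=R(A(S))-R_S(A(S))$.

### Triplet algorithmic stability

A function has *sensitivity* $\beta$ in a variable if changing that variable alone changes the function by at most $\beta$.

**Definition 1** (Uniform stability). A deterministic algorithm is $(\gamma_+,\gamma_-)$-stable if, for every fixed triplet $\mathbf z$, the map $S\mapsto\ell(A(S);\mathbf z)$ has sensitivity $\gamma_+$ in each positive point and $\gamma_-$ in each negative point. We put

$$\gamma=\max\{\gamma_+,\gamma_-\},\qquad H=\sqrt{n_+\gamma_+^2+n_-\gamma_-^2}.$$

The $\gamma$-uniform stability of Chen et al. is the case $\gamma_+=\gamma_-$, where $H\asymp\gamma\sqrt N$.

**Definition 2** (Boundedness in expectation). The loss is $M$-bounded in expectation if $|\mathbb E_S\ell(A(S);\mathbf z)|\le M$ for every triplet $\mathbf z$.

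**Definition 3** (Worst-case quantile). Fix $n_\pm$, $\gamma_\pm$ and $M$. Let $Q_b(\delta)$ be the least $t$ such that $\mathbb P(|\Delta|>t)\le\delta$ for all sample spaces, distributions, algorithms and losses that satisfy Definitions 1 and 2 and $0\le\ell\le b$. We allow $b=\infty$. Define $Q_{\mathbb R}(\delta)$ in the same way for real-valued losses.

## Main Results

We treat nonnegative losses first, then signed losses, and then derive the imbalance thresholds. Proofs are in Supplementary Material B.

### Sharp bounds for nonnegative losses

Let $0<\gamma\le M\le b\le\infty$, with $M$ finite. Define

$$\lambda=\log\Big(e+\frac{\min\{b,H\}}{M}\Big),\qquad \psi(x)=\min\Big\{b,\frac{Hx}{\sqrt{\lambda+x}}\Big\},\qquad h=\psi(1),\qquad \rho=\frac{M}{M+h}.$$

The extremal loss reaches height about $h$ with probability about $\rho$. The first lemma limits how heavy its tail can be.

**Lemma 1.** *Let $f$ be a function of independent variables with $0\le f\le b$ and $\mathbb Ef\le M$. Suppose its sensitivities satisfy $\beta_i\le\gamma$ and $\sum_i\beta_i^2\le H^2$. Then, for all $q\ge2$,*

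$$\|(f-eM)_+\|_q\le C\rho^{1/q}\big(\psi(q)+\gamma q\big).$$

The second lemma shows that a soft-thresholded sample mean attains the profile $\psi$.

**Lemma 2.** *Let $\xi$ be $N^{-1/2}$ times a sum of $N$ independent uniform variables on $[-\frac12,\frac12]$. Choose $\tau$ with $\mathbb P(\xi>\tau)=\rho/4$, and put*

$$W=\tfrac12\min\{b,H(\xi-\tau)_+\}.$$

*Then $\mathbb EW\le M/4$. For every $v\ge0$ with $500(\lambda+1+v)\le N$,*

$$\mathbb P\Big(W\ge\frac{\psi(1+v)}{6000}\Big)\ge\frac\rho4\,e^{-(1+v)/2}.$$

**Theorem 1.** *Let $0<\gamma\le M\le b\le\infty$ with $M$ finite, and let $25\le p=\log(1/\delta)\le m$. Put $u=\log(1+\rho/\delta)$. Then*

$$Q_b(\delta)\asymp\min\{b,\gamma p\}+M\sqrt{\frac pm}+\Psi,\qquad \Psi=\min\Big\{\frac M\delta,\ \psi(1+u)\sqrt{\frac um}\Big\}.$$

**Remark 1.** The first two terms absorb $\Psi$ when $b=M$, which recovers the known one-sample rate. They also absorb it when $H=O(\gamma\sqrt m)$. This covers balanced samples, where the optimal bound for $b=\infty$ is therefore (1) without $\log N$. It also covers $\gamma_\pm\propto1/n_\pm$, the usual scaling for regularized risk minimization. The new term matters when the influence of a majority point does not decrease enough with the size of its class.

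**Remark 2.** For $b=\infty$ and $H\ge M$, we have $h\asymp H/\sqrt\lambda$ and $\rho\asymp M/h$. The term $\Psi$ then passes through the four regimes of Table 1. The first two are polynomial in $1/\delta$, despite uniform stability.

| Failure probability | Order of $\Psi$ |
|---|---|
| $\delta\ge m\rho$ | $M/\delta$ |
| $\rho\le\delta\le m\rho$ | $\sqrt{Mh/(m\delta)}$ |
| $\rho^2\le\delta\le\rho$ | $h\log^{3/2}(e\rho/\delta)/\sqrt m$ |
| $\delta\le\rho^2$ | $H\log(1/\delta)/\sqrt m$ |

*Table 1: The four regimes of the imbalance term.*

**Remark 3.** Bounded losses are affected too. Take $b=1$ and $M=\gamma_\pm=\delta=1/m$. Theorem 1 gives $Q_1(\delta)\asymp(\log m)/m$ when $N=m$, but $Q_1(\delta)\asymp m^{-1/2}$ when $N=m^3$. Imbalance alone destroys the fast rate.

### Sharp bounds for signed losses

Signed losses arise when a reference loss is subtracted, as in the analysis of regularized risk minimization by Lei, Ledent, and Kloft (2020) and Chen et al. (2023).

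**Theorem 2.** *Let $M,\gamma_+,\gamma_-\ge0$. Under Definitions 1 and 2, every real-valued loss satisfies*

$$\|\Delta\|_q\le C\Big(M\sqrt{\frac qm}+\frac{Hq}{\sqrt m}\Big)\qquad(q\ge2).\tag{2}$$

*Moreover, $Q_{\mathbb R}(\delta)\asymp M\sqrt{p/m}+Hp/\sqrt m$ for $25\le p\le m$.*

| Reference | Samples | Loss | Rate | Tight |
|---|---|---|---|---|
| Lei, Ledent, and Kloft (2020) | one | mean $\le M$ | $\gamma p\log n+M\sqrt{p/n}$ | no |
| Nguyen-Cung and Nguyen (2026a,b); Dewasurendra (2026) | one | $[0,M]$ | $\min\{M,\gamma p+M\sqrt{p/n}\}$ | yes |
| Chen et al. (2023) | two | mean $\le M$ | (1) | see Remark 4 |
| Theorem 1 | two | $[0,b]$, mean $\le M$ | $\min\{b,\gamma p\}+M\sqrt{p/m}+\Psi$ | yes |
| Theorem 2 | two | real, mean in $[-M,M]$ | $M\sqrt{p/m}+Hp/\sqrt m$ | yes |

*Table 2: High-probability bounds under uniform stability.*

### The imbalance threshold

**Corollary 1.** *Let $M=1$ and $0<\gamma_+=\gamma_-=\gamma\le1$. Consider any sequence of parameters with $m\to\infty$.*

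1. *$Q_\infty(\delta)\to0$ for every fixed $\delta\in(0,1)$ if and only if $\gamma\to0$ and $\gamma^2N=o(m^2\log m)$.*
2. *$Q_{\mathbb R}(\delta)\to0$ for every fixed $\delta\in(0,1)$ if and only if $\gamma^2N=o(m)$.*

**Remark 4.** The theorems identify the range in which (1) is valid. By (2), it holds up to a constant factor when $N=O(m\log^2N)$. Conversely, take $\gamma_+=\gamma_-$, $b=\infty$, $M=H$ and $p=m$. Then $\Psi\asymp\gamma\sqrt{Nm}$, while (1) has order $\gamma(m\log N+\sqrt N)$. No constant repairs (1) if $m\to\infty$ and $N/(m\log^2N)\to\infty$.

The proof of Chen et al. applies a moment inequality to one class at a time. This requires a bound on the mean loss *conditional on the other class*. Their hypothesis supplies the bound only after averaging over both classes.

## Applied to Triplet Metric Learning

Let $d_w(x,x')=(x-x')^\top w(x-x')$ and $\phi(t)=\log(1+e^{-t})$. We use the loss exactly as defined by Chen et al.,

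$$\ell_\phi(w;x^+,\tilde x^+,x^-)=\phi\big(d_w(x^+,\tilde x^+)-d_w(x^+,x^-)+\zeta\big).\tag{3}$$

The input spaces are subsets of a Euclidean unit ball. The margin $\zeta\ge0$ is fixed, and constants in this section may depend on it.

**Corollary 2.** *Suppose $n_-\to\infty$, $\gamma\le1$ and $\gamma^2n_+/(n_-^2\log n_-)\to\infty$. There are problems with loss (3), and $\gamma$-uniformly stable algorithms returning positive semidefinite diagonal matrices, such that the loss is $1$-bounded in expectation and $\mathbb P(\Delta\ge c)\to1$.*

For example, take $n_+=n_-^4$ and $\gamma=n_-^{-1/2}$. The bound (1) tends to zero, but the population risk exceeds the training risk by a constant.

Next consider SGD with $n_+=n_-=n$. Starting from $w_1=0$, it takes $n$ unprojected gradient steps on independent, uniformly chosen training triplets and returns the last iterate. The step size is $\eta=a/\sqrt n$ for a fixed $a>0$, on which constants may also depend. Corollary 1 of Chen et al. gives the rate $n^{-1/2}\log n$ when the loss is $O(1)$-bounded in expectation. That hypothesis cannot be removed.

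**Theorem 3.** *For all sufficiently large $n$, SGD with loss (3) satisfies $\mathbb E|\Delta|\le Cn^{-3/8}$ in every dimension and for all $P_\pm$. There are one-dimensional distributions for which $\mathbb P(\Delta\ge cn^{-3/8})\ge1/10$.*

## Conclusion

We determined, up to universal constants, what uniform stability and boundedness in expectation imply for triplet learning. For balanced samples the logarithm in the earlier bound can be removed, and nothing more can be gained. For imbalanced samples a further term is necessary, and it can prevent generalization altogether. An analysis of an imbalanced problem should therefore track the two stability parameters separately, through $n_+\gamma_+^2+n_-\gamma_-^2$.

## A. Notations

| Symbol | Meaning |
|---|---|
| $m$, $N$ | minority and majority sample sizes |
| $\gamma$, $H$ | maximum and Euclidean norm of the sensitivities |
| $M$, $b$ | bounds on the expected loss and on the range |
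| $h$, $\rho$ | height and probability scales of the extremal loss |
| $p$, $u$ | $\log(1/\delta)$ and $\log(1+\rho/\delta)$; note that $u\le p+1$ |

## B. Proofs of Main Results

### B.1 Auxiliary facts

The function $\psi$ is nondecreasing, and $\psi(x)/x$ is nonincreasing. We also have

$$\tfrac12\min\{M,h\}\le\rho h=M(1-\rho),\qquad \frac{\lambda+1}{2}\le\log\frac e\rho\le\lambda+1.\tag{4}$$

For the second part, let $r=\min\{b,H\}/M$. Then $r/\sqrt{2\lambda}\le h/M\le r$. Hence $e^\lambda/\sqrt\lambda\le e/\rho\le e^{\lambda+1}$, and it remains to use $\log\lambda\le\lambda-1$.

**Lemma 3** (Nguyen-Cung and Nguyen 2026a, Theorem 1 with $M=0$). *Let $g_1,\dots,g_n$ be functions of independent variables $Z_1,\dots,Z_n$. Suppose that $\mathbb E[g_k\mid Z_k]=0$, that $\mathbb E[g_k\mid (Z_j)_{j\ne k}]=0$, and that $g_k$ has sensitivity $\beta$ in each $Z_j$ with $j\ne k$. Then $\|\sum_kg_k\|_q\le16qn\beta$ for $q\ge2$.*

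We also use the Marcinkiewicz–Zygmund inequality. For i.i.d. $Y_k$ and $q\ge2$,

$$\Big\|\frac1n\sum_{k=1}^n(Y_k-\mathbb EY_k)\Big\|_q\le C\sqrt{q/n}\,\|Y_1\|_q.\tag{5}$$

The following anti-concentration bounds are standard.

**Lemma 4.** *(i) Let $\xi$ be $n^{-1/2}$ times a sum of $n$ i.i.d. variables that are uniform on $[-\frac12,\frac12]$ or on $\{\pm\frac12\}$. Then $\mathbb P(\xi>\sqrt j/10)>e^{-3j}$ for integers $1\le j\le n$.*

*(ii) Let $J\sim\mathrm{Bin}(n,\pi)$ with $\pi\le\frac12$ and mean $\mu$. Then $\mathbb P(|J-\mu|\ge\frac13\min\{\mu,\sqrt\mu\})\ge\frac19$.*

**Proof of Lemma 4:** (i) Split the variables into $j$ blocks, each of size at least $n/(2j)$. A block sum $Y$ is symmetric, with $\mathbb EY^2\ge n/(24j)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y>\sqrt{n/(96j)})\ge3/32>e^{-3}$. Intersect these $j$ independent events.

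(ii) If $\mu\le1$, then $\mathbb P(J=0)\ge4^{-\mu}\ge1/4$. Otherwise the variance $\nu$ is at least $\mu/2\ge1/2$, and the fourth central moment is at most $3\nu^2+\nu\le5\nu^2$. Paley–Zygmund gives $\mathbb P(|J-\mu|>\sqrt\nu/2)\ge9/80$. $\square$

### B.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** For $Y\ge0$, write $\operatorname{Ent}(Y)=\mathbb E[Y\log(Y/\mathbb EY)]$. Jensen's inequality and $\log x\le x-1$ give

$$\mathbb EY\,\log\frac1{\mathbb P(Y>0)}\le\operatorname{Ent}(Y)\le\frac{\operatorname{Var}Y}{\mathbb EY}.\tag{6}$$

Suppose $g\ge0$ takes values in an interval of length $\omega$, and let $\sigma=\|g\|_2$. Then
$$\operatorname{Var}(g^2)=\mathbb E(g-\sigma)^2(g+\sigma)^2\le4\omega^2\sigma^2,$$
so $\operatorname{Ent}(g^2)\le4\omega^2$.

Let $F(t)=\mathbb P(f>t)$. We claim that, for $s>0$,

$$F(t)\le e^{-s}\quad\Longrightarrow\quad F(t+\gamma+4H/\sqrt s)\le e^{-s-1}.\tag{7}$$

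Put $a=4H/\sqrt s$ and $g=\min\{1,(f-t-\gamma)_+/a\}$. Let $\operatorname{Ent}_i$ denote entropy in the $i$-th variable with the others fixed. If $f\le t$ at a point, then $g$ vanishes on the whole $i$-th coordinate line through that point. Therefore

$$\operatorname{Ent}_i(g^2)\le4\beta_i^2a^{-2}\,\mathbb I[f>t].$$

Entropy is subadditive: $\operatorname{Ent}(g^2)\le\sum_i\mathbb E\operatorname{Ent}_i(g^2)$ (Boucheron, Lugosi, and Massart 2013, Chapter 4). Together with (6), this gives

$$sF(t+\gamma+a)\le\operatorname{Ent}(g^2)\le4H^2a^{-2}e^{-s}=se^{-s}/4,$$

which proves (7).

Set $s_0=\log(e/\rho)$, $t_0=e(M+h)$ and $t_{j+1}=t_j+\gamma+4H/\sqrt{s_0+j}$. Markov's inequality gives $F(t_0)\le e^{-s_0}$. By (7), $F(t_j)\le\rho e^{-j-1}$ for all $j\ge0$. By (4),

$$t_j-t_0\le\gamma j+4\sqrt2H\sum_{i=1}^j\frac1{\sqrt{\lambda+i}}\le\gamma j+\frac{12Hj}{\sqrt{\lambda+j}}.$$

Let $\chi(x)=\psi(x)+\gamma x$. For $j\ge1$, the event $\{t_{j-1}<f\le t_j\}$ has probability at most $\rho e^{-j}$. On this event, since $f\le b$ and $h\le\psi(j)$,

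$$(f-eM)_+\le C\chi(j)\le C\chi(q)\max\{1,j/q\}\le 2C\chi(q)e^{j/(2q)}.$$

These events contribute at most $\rho(C\chi(q))^q$ in total to $\mathbb E(f-eM)_+^q$. The event $\{f\le t_0\}$ contributes at most $(eh)^{q-1}\min\{M,eh\}\le2\rho(eh)^q$, by (4). Adding the two proves the lemma. $\square$

**Proof of Lemma 2:** A sum of independent uniform variables has a log-concave density, and hence a log-concave survival function (Prékopa 1973). Thus $\Lambda(x)=-\log\mathbb P(\xi>x)$ is convex, with $\Lambda(0)=\log2$. Put $s=\Lambda(\tau)=\log(4/\rho)$. Then $s\ge2\log2$, and (4) gives $(\lambda+1)/2\le s\le\lambda+2$.

Hoeffding's inequality gives $0<\tau\le\sqrt{s/2}$. By convexity, for $x\ge0$,

$$\Lambda(\tau+x)\ge s+x\,\frac{s-\log2}{\tau}\ge s+x\sqrt{s/2}.$$

Integrating yields $\mathbb E(\xi-\tau)_+\le(\rho/4)\cdot2/\sqrt{\lambda+1}$. Hence

$$\mathbb EW\le\frac\rho8\min\Big\{b,\frac{2H}{\sqrt{\lambda+1}}\Big\}\le\frac{\rho h}4\le\frac M4.$$

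For the tail bound, let $y=\sqrt{\lambda+1+v}$, so that $\tau\le y$. Lemma 4(i) with $j=\lceil400y^2\rceil\le N$ gives $\Lambda(\tau+y)\le1500y^2$. With $\theta=(1+v)/(3000y^2)\le1$, convexity gives

$$\Lambda(\tau+\theta y)\le s+(1+v)/2.$$

Finally, $W\ge\psi(1+v)/6000$ whenever $\xi>\tau+\theta y$. $\square$

### B.3 Upper bounds in Theorems 1 and 2

Definitions 1 and 2 imply $|\ell(A(S);\mathbf z)|\le M+2N\gamma$, so all the moments below are finite.

**Decomposition.** Let $I$ index some training points of one class, and let $z$ be a fresh point of that class. For a function $\Phi$, define

$$G[\Phi]=\frac1{|I|}\sum_{k\in I}\big(\mathbb E_z\Phi(S,z)-\Phi(S,z_k)\big).$$

By telescoping, $\Delta$ is the sum of the following three terms:

1. the average over $i\ne j$ of $G[\Phi]$, with $\Phi(S,z)=\ell(A(S);z_i^+,z_j^+,z)$ and $I$ all negatives;
2. the average over $i$ of $G[\Phi]$, with $\Phi(S,z)=\mathbb E_{z^-}\ell(A(S);z_i^+,z,z^-)$ and $I$ the positives other than $i$;
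3. $G[\Phi]$, with $\Phi(S,z)=\mathbb E_{\tilde z^+,z^-}\ell(A(S);z,\tilde z^+,z^-)$ and $I$ all positives.

In each case $|I|\ge m/2$. Fix one such $\Phi$, and condition on the at most two training points that appear as explicit arguments of $\ell$. Our estimates are uniform in these points, so they also hold unconditionally.

For fixed $z$, the function $\Phi(\cdot,z)$ has sensitivities $\gamma_\pm$ in the remaining points. Its conditional mean is at most $M+2\gamma$ in absolute value. Indeed, replacing the conditioned points by fresh copies inside $A(S)$ alone costs at most $2\gamma$, after which Definition 2 applies.

Let $X$ collect the remaining points outside $I$, and put

$$f(X,z)=\mathbb E_{(z_k)_{k\in I}}\Phi(S,z).$$

The function $f(\cdot,z)$ inherits the range, the sensitivities and the mean bound. Applying (5) conditionally on $X$ gives, for any bounded function $g(X,z)$,

$$\|G[g]\|_q\le C\sqrt{q/m}\,\sup_z\|g(X,z)\|_q.\tag{8}$$

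The triangle inequality also gives $\|G[g]\|_1\le2\sup_z\|g(X,z)\|_1$.

**The centered remainder.** Fix $X$ and let $\Phi^0=\Phi-f$. Let $S^{(k)}$ be $S$ with $z_k$ replaced by an independent copy $z_k'$. Following Bousquet, Klochkov, and Zhivotovskiy (2020), put

$$g_k=\mathbb E_{z_k'}\big[\mathbb E_z\Phi^0(S^{(k)},z)-\Phi^0(S^{(k)},z_k)\big].$$

This differs from the $k$-th summand of $G[\Phi^0]$ by at most $2\gamma$, and it has sensitivity $2\gamma$ in the other points of $I$. Its average over $z_k$ vanishes because $S^{(k)}$ does not contain $z_k$. Its average over the other points of $I$ vanishes because $\Phi^0(\cdot,z)$ is centered for every $z$. Lemma 3 now gives

$$\|G[\Phi]-G[f]\|_q\le33\gamma q\qquad(q\ge2).\tag{9}$$

**Proof of the upper bound in Theorem 2:** McDiarmid's inequality gives $\|f(X,z)\|_q\le M+2\gamma+CH\sqrt q$. Combining (8), (9) and $\gamma\le H/\sqrt m$ proves (2). Markov's inequality with $q=p$ gives the quantile bound. $\square$

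**Proof of the upper bound in Theorem 1:** Split $f=f_1+f_2$, where $f_1=\min\{f,3eM\}$ and $f_2=(f-3eM)_+$. Since $M+2\gamma\le3M$, Lemma 1 applies to $f(\cdot,z)/3$.

Write $\Delta=U+V$, where $V$ collects the terms $G[f_2]$. By (8), (9) and the triangle inequality,

$$\|U\|_p\le C\big(\gamma p+M\sqrt{p/m}\big),\qquad \|V\|_1\le CM,$$

$$\|V\|_q\le C\rho^{1/q}\sqrt{q/m}\,\big(\psi(q)+\gamma q\big).$$

Apply Markov's inequality to each estimate at level $\delta/3$. With probability at least $1-\delta$, we get $|U|\le C(\gamma p+M\sqrt{p/m})$ and

$$|V|\le C\min\Big\{\frac M\delta,\ \Big(\frac\rho\delta\Big)^{1/q}\sqrt{\frac qm}\,\big(\psi(q)+\gamma q\big)\Big\}.$$

Choose $q=\max\{2,u\}$. Since $\rho/\delta=e^u-1$, we have $(\rho/\delta)^{1/q}\sqrt q\le C\sqrt u$, both for $u\le2$ and for $u>2$. Also $\psi(q)\le2\psi(1+u)$. Since $u\le p+1$ and $p\le m$, we have $\gamma q\sqrt{u/m}\le C\gamma p$. Thus $|V|\le C(\Psi+\gamma p)$. Finally, $|\Delta|\le b$ allows us to replace $\gamma p$ by $\min\{b,\gamma p\}$. $\square$

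### B.4 Lower bounds in Theorems 1 and 2

It suffices to give, for each term $t$ of the rate, an example with $\mathbb P(|\Delta|\ge ct)>\delta$. Each loss below *reads one class*: it depends on the triplet only through one argument $z$. This argument is the anchor if the class is positive, and $z^-$ otherwise. Then $R_S$ is an ordinary average over that class.

**Proof of the lower bound in Theorem 1:**

*The term $M\sqrt{p/m}$.* Let minority points be uniform on $\{\pm\frac12\}$. Use the loss $M(\frac12+z)$, which reads that class and ignores $w$. Apply Lemma 4(i) with $j=\lfloor p/3\rfloor$.

*The term $\min\{b,\gamma p\}$.* Take a class whose stability parameter is $\gamma$, and let $n\ge m$ be its size. Put $k=\lfloor n/4\rfloor$, $a_i=2^{-n}\binom ni$ and $D=\lfloor1/a_k\rfloor$, so that $\frac12\le Da_k\le1$. Let the points of this class be uniform on $\{0,1\}^D$, and let $K_t$ be the sum of their $t$-th coordinates. Define

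$$w_t=\min\{b,\gamma(k-K_t)_+\},\qquad \ell(w;z)=\max_{t\le D}w_tz_t.$$

This has sensitivity $\gamma$ in the chosen class and zero in the other.

The ratio $a_{i-1}/a_i=i/(n-i+1)$ is at most $1/3$ for $i\le k$, and at least $1/8$ for $i\ge n/8$. The first bound gives $\mathbb P(K_t<k)\le a_k/2$ and $\mathbb E(k-K_t)_+\le a_k$. The expected loss is therefore at most $\gamma Da_k\le M$.

Take $j=\lfloor p/16\rfloor\ge1$, so that $k-j\ge n/8$. Consider the event that one count $K_t$ equals $k-j$ and all others are at least $k$. Its probability is at least

$$Da_k8^{-j}(1-Da_k/2)\ge8^{-j}/4>\delta.$$

On this event $R=w_t/2$ and $R_S\le w_t/4$. Hence $\Delta\ge\min\{b,\gamma j\}/4$.

*The term $\Psi$.* If $H^2\le10^5\gamma^2m$, then

$$\Psi\le C\min\{b,H\sqrt p\}\sqrt{p/m}\le C\min\{b,\gamma p\},$$

and the previous example suffices. Otherwise the stability parameter $\beta$ of the majority class satisfies $\beta^2N\ge H^2/2$, and so $N\ge5\cdot10^4m$. Since $\gamma\le M$, we have $\lambda\le\log(e+\sqrt{2N})$. Together with $u\le m+1$ and $m\ge25$, this gives $500(\lambda+1+u)\le N$.

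Let $D$ be an integer to be chosen. Majority points are uniform on $[-\frac12,\frac12]^D$, and minority points are uniform on $\{1,\dots,2D\}$. For $t\le D$, the algorithm computes $w_t$ as the variable $W$ of Lemma 2, using the $t$-th coordinates of the majority points. It sets $w_t=0$ for $t>D$. The loss reads the minority class and equals $w_z$.

This loss lies in $[0,b]$ and has mean at most $M/4$. Its sensitivity is $H/(2\sqrt N)\le\beta$ in majority points and zero in minority points. The variables $w_1,\dots,w_D$ are i.i.d. and independent of the minority sample.

*Case $u\ge24$.* Take $D=1$. Then $\Delta=w_1(\frac12-J/m)$ with $J\sim\mathrm{Bin}(m,\frac12)$. Apply Lemma 2 with $v=u$, and Lemma 4(i) with $j=\lceil u/12\rceil\le m$. We obtain $\Delta\ge c\,\psi(1+u)\sqrt{u/m}\ge c\Psi$ with probability at least

$$\frac\rho4e^{-(1+u)/2}e^{-3-u/4}>2\rho e^{-u}\ge\frac{\rho}{e^u-1}=\delta.$$

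The strict inequality uses $e^{u/4}\ge e^6>8e^{7/2}$.

*Case $u<24$.* Now $\rho<e^{24}\delta\le1/e$. Hence $\rho h\ge M/2$, and $D=\lceil200\delta/\rho\rceil$ satisfies $D\le C\delta/\rho$. Lemma 2 with $v=0$ gives $\mathbb P(w_t\ge h/6000)\ge\rho/7$. Also $(D-1)\rho/4\le50\delta\le1/2$. So, with probability at least $D\rho/14\ge14\delta$, exactly one $w_t$ is nonzero and this value is at least $h/6000$.

Condition on such a majority sample. Then $|\Delta|=w_t|J-\mu|/m$, where $J\sim\mathrm{Bin}(m,1/(2D))$ has mean $\mu$. By Lemma 4(ii), with total probability at least $14\delta/9>\delta$,

$$|\Delta|\ge ch\min\Big\{\frac1D,\frac1{\sqrt{Dm}}\Big\}\ge c\min\Big\{\frac M\delta,\ h\sqrt{\frac{\rho}{\delta m}}\Big\}\ge c\Psi.$$

The last step uses $u\le\rho/\delta$ and $\psi(1+u)\le25h$. $\square$

**Proof of the lower bound in Theorem 2:** The term $M\sqrt{p/m}$ was obtained above. For the other term, let all points be uniform on $\{\pm\frac12\}$. Output
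$$w=\gamma_+\sum_iz_i^++\gamma_-\sum_kz_k^-,$$
and use the loss $wz$, reading the minority class. This is $(\gamma_+,\gamma_-)$-stable and has mean zero. Its gap is $-w$ times the minority sample mean.

Take $j=\lfloor p/6\rfloor$. By Lemma 4(i), both normalized sample sums exceed $\sqrt j/10$ with probability greater than $e^{-6j}\ge\delta$. On that event $|\Delta|\ge Hj/(100\sqrt m)$. $\square$

### B.5 Proofs of Corollaries 1 and 2

**Proof of Corollary 1:** By monotonicity of quantiles, it suffices to consider fixed $\delta\le e^{-25}$. Up to constants depending on $\delta$, we have $u\asymp\rho=1/(1+h)$ and $\psi(1+u)\asymp h$. Hence

$$\Psi\asymp\min\Big\{1,\frac{h}{\sqrt{(1+h)m}}\Big\},$$

which tends to zero exactly when $h/m\to0$.

Here $h=H/\sqrt{1+\log(e+H)}$. For $\sqrt m\le H\le m^2$, we have $h/m\asymp H/(m\sqrt{\log m})$. Both ratios tend to zero when $H<\sqrt m$, and both tend to infinity when $H>m^2$. Since $H\asymp\gamma\sqrt N$, part 1 follows from Theorem 1. Part 2 is immediate from Theorem 2. $\square$

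**Proof of Corollary 2:** Take $M=1$, $b=\infty$ and $\gamma_\pm=\gamma$. Eventually $m=n_-$ and $N=n_+$. The comparison in the preceding proof gives $h/m\to\infty$, so $m\rho\to0$.

Work in $\mathbb R^D\times\mathbb R^D$. A positive input is $(z/\sqrt D,0)$ with $z$ uniform on $[-\frac12,\frac12]^D$. A negative input is $(0,e_t)$, where $e_t$ is a uniformly chosen standard basis vector. The input spaces are the supports of these distributions. Compute $w_1,\dots,w_D$ from the positives by Lemma 2, as in B.4, and output $\operatorname{diag}(0,\dots,0,w_1,\dots,w_D)$.

A triplet with negative $(0,e_t)$ has loss $\phi(\zeta-w_t)$. Since $\phi$ is convex, decreasing and $1$-Lipschitz,

$$\phi(\zeta)+|\phi'(\zeta)|w_t\le\phi(\zeta-w_t)\le\log2+w_t.$$

The expected loss is at most $\log2+\frac14<1$. The algorithm is $\gamma$-uniformly stable because $H/(2\sqrt N)\le\gamma$.

With probability at least $1-m\rho/4$, every training negative has $w_t=0$, and then $R_S=\phi(\zeta)$. On the other hand, Lemma 2 with $v=0$ gives $\mathbb Ew_t\ge c\rho h=c(1-\rho)$ for large $m$. By the law of large numbers, we can choose $D$ so that $D^{-1}\sum_tw_t\ge\frac12\mathbb Ew_1$ with probability at least $1-1/m$. Then $R\ge\phi(\zeta)+c$. $\square$

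### B.6 Proof of Theorem 3

**Upper bound.** In the Frobenius norm, loss (3) is convex, $L$-Lipschitz and $\alpha$-smooth with $L=8$ and $\alpha=16$. It is nonnegative, and it is at most $1$ at $w=0$. Convexity gives

$$\|w_{t+1}\|^2\le\|w_t\|^2+2\eta+\eta^2L^2.$$

Thus every iterate has norm at most $Cn^{1/4}$, and its loss on every triplet is at most $Cn^{1/4}$. Smoothness and unbiasedness of the gradient give $\mathbb ER_S(w_{t+1})\le\mathbb ER_S(w_t)+\alpha\eta^2L^2/2$. Hence $\mathbb ER_S(w_{n+1})\le C$.

Condition on the sequence $\omega$ of sampled indices, and let $K_\omega$ be the largest number of steps that use any one point. For $\eta\le2/\alpha$, a gradient step on a convex $\alpha$-smooth function is nonexpansive (Hardt, Recht, and Singer 2016). A step using a replaced point increases the distance between two runs by at most $2L\eta$. The algorithm is therefore $2L^2\eta K_\omega$-uniformly stable. Each of the $2n$ usage counts is binomial with mean at most $2$, so $\mathbb EK_\omega\le C\log n$.

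Put $\bar\ell_\omega(\mathbf z)=\mathbb E_S\ell_\phi(w_{n+1};\mathbf z)$, and let $\Delta'$ be the gap for the signed loss $\ell_\phi-\bar\ell_\omega$. Inequality (2) with $M=0$ and $q=2$ gives $\mathbb E|\Delta'|\le Cn^{-1/2}\log n$.

Given $\omega$, the difference $\Delta-\Delta'$ is the gap of the fixed function $\bar\ell_\omega$, so it has mean zero. In particular, $\mathbb ER(w_{n+1})=\mathbb ER_S(w_{n+1})+\mathbb E\Delta'\le C$. Disjoint training triplets are independent, and only an $O(1/n)$ fraction of pairs of triplets share a point. Therefore

$$\mathbb E(\Delta-\Delta')^2\le\frac Cn\,\mathbb E\bar\ell_\omega(\mathbf z)^2\le Cn^{-3/4}\,\mathbb ER(w_{n+1})\le Cn^{-3/4}.$$

This proves the upper bound.

**Lower bound.** Put $\epsilon=n^{-1/4}$, $\sigma=|\phi'(\zeta)|$ and $\kappa=\sigma/20$. Positives are uniform on $\{\pm\sqrt\epsilon\}$. A negative equals $1$ with probability $\pi=\kappa\epsilon$, and $0$ otherwise. The loss is $\phi(wg+\zeta)$, where

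$$g=(x^+-\tilde x^+)^2-(x^+-x^-)^2.$$

If $x^-=0$, then $g=3\epsilon$ for unequal positives and $g=-\epsilon$ for equal ones. If $x^-=1$, then $g\in[-2,-\frac12]$ for large $n$.

Let $\hat\pi$ be the fraction of training negatives equal to $1$. Let $E$ be the event that $\hat\pi\le\pi-\sqrt{\pi/n}$ and that each of the four sign patterns of an ordered positive pair has empirical frequency within $n^{-2/5}$ of $\frac14$. Since $n\pi\to\infty$ and $\pi\to0$, the central limit theorem and Hoeffding's inequality give $\mathbb P(E)>0.15$ for large $n$. Fix a sample in $E$.

Put $w_0=\kappa/\epsilon$. Since $\phi''\le\frac14$, a triplet with $x^-=0$ has derivative at most $-\sigma g+3\kappa\epsilon$ at $w_0$. The average of $g$ over these triplets is $(1+o(1))\epsilon$. Every other triplet has derivative at most $2$. By convexity, for all $w\le w_0$,

$$R_S'(w)\le R_S'(w_0)\le(-\sigma+5\kappa+o(1))\epsilon\le-\sigma\epsilon/2.$$

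Write $w_{t+1}=w_t-\eta R_S'(w_t)+\nu_t$. The $\nu_t$ are martingale differences bounded by $4\eta$. By Doob's inequality, all their partial sums are at most $\log n$ in absolute value with probability $1-o(1)$. Suppose this holds.

If no iterate exceeds $w_0$, then $w_{n+1}\ge n\eta\sigma\epsilon/2-\log n$. Otherwise, consider the last iterate above $w_0$. The next step, if there is one, has length at most $2\eta$, and all later drifts are positive. Hence $w_{n+1}\ge w_0-2\eta-2\log n$. In both cases, using also the norm bound above,

$$c/\epsilon\le w_{n+1}\le C/\epsilon.$$

At such a point, triplets with $x^-=0$ have loss $O(1)$, and triplets with $x^-=1$ have loss of order $1/\epsilon$. Since $\hat\pi\le\kappa\epsilon$, replacing the four positive-pair frequencies by $\frac14$ changes $R_S$ by $O(n^{-2/5})$. Consequently,

$$\Delta\ge(\pi-\hat\pi)(c/\epsilon-C)-Cn^{-2/5}\ge\frac{c}{\sqrt{\epsilon n}}=cn^{-3/8}.$$

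This happens with probability at least $0.15-o(1)$, which exceeds $1/10$ for large $n$. $\square$
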